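\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\reg}{\textsc{Regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Entanglement Path Selection and Qubit Allocation under Arbitrary Link Attacks: The Exact Regret Exponent of Repeater Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing algorithms for entanglement routing under attack learn each candidate path separately. Their regret grows with the number of paths, which can be exponential in the length of the network. This paper determines what is achievable without that exponential factor. In our model the link success rates are unknown, an attacker disables an arbitrary set of links in every slot, and the user observes only the links of its own path. For a chain of $L$ segments with $w$ parallel branches each, we prove that the best exponent of the horizon $T$ in a regret bound polynomial in $L$ is exactly $1-1/(2w-1)$. This is $2/3$, $4/5$, $6/7,\dots$ for $w=2,3,4,\dots$, and any smaller exponent costs a factor exponential in $L$. Our algorithm has regret $O(T^{1-1/(2w-1)}L^{1/(2w-1)})$ plus a square-root term for learning the qubit allocation, and our lower bound matches the exponents of both $T$ and $L$. We also prove that every acyclic network of bounded width admits regret that is polynomial in its size and polynomially sublinear in $T$. The upper bounds estimate the attack indicator of every path by analytic continuation. The lower bound hides a slightly better path in a code that no choice of observations can read efficiently.
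\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{quantum} data network (QDN) connects two distant quantum computers by generating entanglement on each link of a path and swapping it at the repeaters in between. Generation on a link is unreliable. It improves when more qubits are assigned to the link, but each repeater has to divide a small memory between its two links. The user must therefore choose a path and a qubit allocation, and it obtains a connection only if \emph{every} link of the path works.

Huang, Wang and Xu~\cite{HWX} asked how to make these choices when the link success rates are unknown and the network is under attack. Their reward is an adversarial attack indicator multiplied by an unknown success probability. Their algorithm, EXPNeuralUCB, runs EXP3 over the $R$ candidate paths with a separate allocation learner for each path, and they state a regret bound of $O(T^{3/4}\sqrt{\log T})$. That bound treats $R$ as a constant, and its derivation includes a term $R\sqrt T$.

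In a long network $R$ is not small. If each of $L$ consecutive segments can be crossed in $w$ ways, then $R=w^L$, and a learner that treats paths separately has no guarantee until $T$ is exponential in $L$. It is natural to learn links instead, but neither standard way of doing so applies. The reward is not a sum over links, which excludes linear bandit methods. The attacker can also correlate the failures, so the frequency with which a path survives is not determined by the frequencies with which its links survive. Can the best path be learned at all in polynomially many slots, and if so, at what rate?

We show that it can, and that the rate is governed by the width of the network. The contributions are as follows.
\begin{itemize}
\item We design an algorithm, EXPProbeUCB, for joint path selection and qubit allocation with link-level feedback. On a chain with $m$ links its regret is
\[
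5\,T\left(\frac{L\ln w}{T}\right)^{\frac1{2w-1}}+\widetilde O\big(\sqrt{mT}\big)
\]
against an adaptive attacker with no budget (Theorem~\ref{thm:upper}).
\item We prove that the exponent $1/(2w-1)$ is optimal throughout the range $\log T\ll L\le T$, even if the link rates are known and the attacker is oblivious (Theorem~\ref{thm:lower}). This is the main technical result. It implies that $\sqrt T$ regret requires a factor exponential in $L$ for every $w\ge2$, and that $T^{3/4}$ regret does so for every $w\ge3$.
\item We extend the upper bound to every acyclic network of width $w$. The exponent $1/(2w-1)$ becomes $w^{-O(1)}$ on series-parallel networks and $w^{-O(\log w)}$ in general. It never depends on the length of the network.
\end{itemize}

\section{Related Work}

\textbf{Entanglement Routing.} Path selection and resource allocation with known link statistics are studied in, for example, \cite{ShiQian,ZhaoQiao}. Unknown statistics and attacks were combined in~\cite{HWX}, building on the adversarial group linear bandits of~\cite{HZX}. Bell et al.~\cite{Bell} simulate attacks on individual links and memories, with EXP3 run over at most 32 routes. These learning methods do not transfer information between overlapping paths.

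\textbf{Multi-armed Bandits.} When the loss of a path is a sum of link losses, regret $\mathrm{poly}(m)\sqrt T$ is attainable against an adversary~\cite{Gyorgy,Maiti}. However, the number of failed links can exceed the failure indicator of a path by a factor equal to the path length. Competitive algorithms for routing under adversarial link failures appear in~\cite{AM,AHRK}. For all-or-nothing rewards, Kveton et al.~\cite{Kveton} obtain regret bounds when links fail independently. Chen, Han and Wang~\cite{CHW} consider adversarial nonlinear rewards with aggregate feedback and a fixed action size. They show that a non-polynomial reward forces the learner to treat all actions as unrelated. For our problem, the best previous guarantee we know is the $\widetilde O(\sqrt{w^LT})$ of EXP3~\cite{Auer}, which ignores allocation.

A fixed finite partial monitoring game with nonzero regret has exponent $1/2$, $2/3$ or $1$~\cite{Bartok}. Lattimore~\cite{Lattimore} constructed games with infinitely many outcomes that realize every exponent in $[1/2,1]$. Our games are finite, and the new exponents arise because the dependence on $L$ must be subexponential. Forced exploration, and lower bounds that charge for informative actions, are standard in partial monitoring~\cite{CLS}. Pairing an adversarial learner with optimistic estimates of a stochastic component is also an established idea~\cite{NGS}.

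\textbf{Population Recovery.} Lossy population recovery asks for the probability of a binary string, given samples whose coordinates are erased independently~\cite{DRWY}. Moitra and Saks~\cite{MS} solved it with polynomially many samples, using duality and complex analysis. Polyanskiy, Suresh and Wu~\cite{PSW} found the sharp exponent; see also~\cite{DOS}. Lemmas~\ref{lem:dual} and~\ref{lem:chain} below are their argument in the language of paths, and Lemma~\ref{lem:scalar} is a variant of the hard instance in~\cite{PSW}. Their lower bound does not carry over directly, because a routing algorithm chooses its own erasures and can observe any one path completely. Lemma~\ref{lem:gadget} overcomes this, with a layout borrowed from the long code~\cite{BGS}. In a general network the erasures are also dependent, which is the difficulty addressed by Lemma~\ref{lem:width}.

\section{Background}

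\subsubsection{Heralded Entanglement}
Link-layer protocols announce the result of each generation attempt by a classical heralding signal~\cite{Dahlberg}. This motivates our assumption that the user receives a report from every link of its path. As in~\cite{HWX}, swapping is taken to succeed, and an attack is assumed to be distinguishable from an ordinary failure.

\subsubsection{Analytic Continuation}
We use Hadamard's three-lines theorem in the following form. Let $F$ be continuous on the strip $0\le\operatorname{Re}\zeta\le a$ and holomorphic inside it. If $|F|\le1$ on the strip and $|F|\le\delta$ on the line $\operatorname{Re}\zeta=a$, then $|F(\zeta)|\le\delta^{\operatorname{Re}\zeta/a}$.

\subsubsection{Maximal Correlation}
Let $(U_i,V_i)$, $i\le M$, be i.i.d.\ pairs of nonconstant random bits with correlation coefficient $\varrho$. Then any function of $(U_i)_i$ and any function of $(V_i)_i$ have correlation at most $|\varrho|$ in absolute value, whatever $M$ is~\cite{Wits}.

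\section{System Model}

\subsection{Network Architecture}

The QDN is a directed acyclic graph $\mathcal G=\langle\mathcal V,\mathcal E\rangle$ with $m$ links, a source and a destination. Parallel links are allowed, and every link lies on a source--destination path. Let $\mathcal R$ be the set of these paths, each viewed as a set of links, and let $R=|\mathcal R|\ge2$. Note that $\ln R\le m$. The \emph{width} $w$ of $\mathcal G$ is the largest number of links no two of which lie on a common path.

A \emph{$(w,L)$-chain} consists of $L$ segments in series. Each segment has $w$ internally disjoint parallel branches, and a branch may contain several links. Such a chain has width $w$ and $R=w^L$. More generally, a network is \emph{series-parallel} if it is built from single links by series and parallel composition.

Each channel of link $e$ succeeds in a slot with an unknown probability $p_e$, independently of everything else. An allocation $q=(q_e)_{e\in r}$ operates $q_e$ channels on link $e$, and the link works if at least one succeeds. Without an attack, path $r$ succeeds with probability
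\[
h_r(q;p)=\prod_{e\in r}\big(1-(1-p_e)^{q_e}\big).
\]
The memory and channel capacities in slot $t$ determine a set $\mathcal X_r^t\subseteq\{1,\dots,Q\}^r$ of feasible allocations. We assume only that these sets are nonempty.

\subsection{Problem Formulation}

Slot $t=1,\dots,T$ proceeds as follows.
\begin{enumerate}
\item Knowing the past, the adversary chooses the feasible sets and a set $A^t\subseteq\mathcal E$ of attacked links. Only the feasible sets are announced.
\item The learner chooses a path $r^t$ and an allocation $q^t\in\mathcal X^t_{r^t}$, possibly at random.
\item The learner observes $r^t\cap A^t$. If this set is empty, it also observes the outcome of each channel that it operated.
\end{enumerate}

\textbf{Objective}: Write $a_r(A)=\one\{r\cap A=\emptyset\}$. The learner seeks to maximize the expected number of connections, $\E\sum_t a_{r^t}(A^t)\,h_{r^t}(q^t;p)$.

The reward has the same form as in~\cite{HWX}. Apart from orienting the links, we make two changes to that model. Attacks are placed on links, which is equivalent to placing them on paths when the paths are disjoint. Feedback is also given per link, and some such feedback is necessary. Suppose the learner were told only whether its path was attacked, and let the attacker permanently disable all links outside a uniformly random path, with $p\equiv1$. That path is found within $t$ slots with probability at most $t/R$, so the learner loses at least $\min\{T,R-1\}/2$ connections in expectation.

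The case $Q=1$, $p\equiv1$ is the classical problem of finding the most reliable path under adversarial or arbitrarily correlated link failures. All our results apply to it.

\section{Algorithm Design}

This section defines the regret, constructs estimators of the attack indicators, and then presents and analyzes the algorithm. Proofs are in the Appendix.

\subsection{Adversarial Group Bandits with Shared Links}

\textbf{Optimal Benchmark}. Following~\cite{HWX}, the benchmark keeps one path throughout and uses the best feasible allocation on it in every slot.

\textbf{Regret}. We define
\[
\reg(T)=\max_{r\in\mathcal R}\ \E\sum_{t=1}^T\Big[a_r(A^t)\max_{q\in\mathcal X_r^t}h_r(q;p)-a_{r^t}(A^t)\,h_{r^t}(q^t;p)\Big].
\]
The minimax regret $\reg^*(T)$ of a network is the infimum over learners of the supremum over $p$ and adversaries.

\subsection{Attack Estimation via Analytic Continuation}

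We want to estimate $a_r(A)$ for all paths $r$ at once, using the feedback from one random path $y\sim\Pi$. On a chain with $\Pi$ uniform, let $K$ count the attacked branches of $r$ that $y$ also uses. Then $(1-w)^K$ is unbiased, but for $w\ge3$ it can be exponentially large in $L$. We remove this growth by accepting a small bias. The next definition quantifies the trade-off.

For $\Delta:2^{\mathcal E}\to\mathbb R$, put $\|\Delta\|_1=\sum_A|\Delta(A)|$ and
\[
\|\Delta\|_\Pi=\sum_{y\in\mathcal R}\Pi(y)\sum_{B\subseteq y}\Big|\sum_{A:\,y\cap A=B}\Delta(A)\Big|.
\]
When $\Delta$ is the difference of two attack distributions, $\|\Delta\|_\Pi$ is the $\ell_1$ distance between the resulting distributions of $(y,y\cap A)$.

\begin{definition}
Let $0<\alpha\le1$. A distribution $\Pi$ on $\mathcal R$ is an \emph{$\alpha$-probe} if $\big|\sum_A\Delta(A)a_r(A)\big|\le\|\Delta\|_\Pi^\alpha$ for every $r\in\mathcal R$ and every $\Delta$ with $\|\Delta\|_1\le1$.
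\end{definition}

\begin{lemma}\label{lem:dual}
Let $\Pi$ be an $\alpha$-probe and $0<\varepsilon\le1$. For each $r$ there is a real function $\hat a_r(y,B)$ such that
\[
|\hat a_r|\le\varepsilon^{1-1/\alpha}
\qquad\text{and}\qquad
\big|\E_{y\sim\Pi}\,\hat a_r(y,y\cap A)-a_r(A)\big|\le\varepsilon\quad\text{for all }A\subseteq\mathcal E.
\]
\end{lemma}

\begin{lemma}\label{lem:chain}
On a $(w,L)$-chain, the uniform distribution is a $\frac1{w-1}$-probe.
\end{lemma}

\begin{lemma}\label{lem:width}
Every series-parallel network of width $w$ has an $\alpha$-probe with $\alpha=\frac12w^{-\pi}$. Every acyclic network of width $w$ has one with $\alpha=(2w+2)^{-4\lceil\log_2w\rceil}$.
\end{lemma}

\subsection{EXPProbeUCB}

Assume $T\ge\ln R$, since otherwise the bound below is trivial. Given an $\alpha$-probe $\Pi$, set
\[
\varepsilon=\Big(\frac{\ln R}{T}\Big)^{\frac{\alpha}{2+\alpha}},\qquad
\eta=\varepsilon^{2/\alpha},\qquad
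\Lambda=\ln(2mQT^2),
\]
and take the functions $\hat a_r$ from Lemma~\ref{lem:dual}. Algorithm~\ref{alg} has three components.

\textbf{Arm Selection}: Let $n_e$ be the number of channel outcomes observed so far on link $e$, and let $\hat p_e$ be their mean. Let $d(p,p')^2=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2$. We use a Hellinger version of the KL-UCB index~\cite{GC}:
\begin{equation}\label{eq:ucb}
\bar p_e^{\,t}=\max\{z\in[0,1]:n_e\,d(\hat p_e,z)^2\le\Lambda\},\qquad
U_r^t=\max_{q\in\mathcal X_r^t}h_r(q;\bar p^{\,t}),
\end{equation}
with $\bar p_e^{\,t}=1$ when $n_e=0$. On the chosen path the learner plays a maximizer in~\eqref{eq:ucb}.

\textbf{Group Selection}: With probability $\varepsilon$ the path is drawn from $\Pi$. Otherwise it is drawn by exponential weights.

\textbf{Variable Update}: A probing slot updates the score of every path, including paths that have never been played.

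\begin{algorithm}[t]
\caption{EXPProbeUCB}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization}: $S_r^0=0$ for all $r\in\mathcal R$
\For{$t=1,\dots,T$}
\State Compute $U_r^t$ by~\eqref{eq:ucb} and $P^t(r)\propto\exp(\eta S_r^{t-1})$ for all $r$
\State Draw $\iota^t\sim\mathrm{Bernoulli}(\varepsilon)$; draw $r^t\sim\Pi$ if $\iota^t=1$ and $r^t\sim P^t$ otherwise
\State Play $r^t$ with an allocation $q^t$ that attains $U^t_{r^t}$
\State For all $r$, set $\hat s_r^t=\iota^t\,U_r^t\,\hat a_r(r^t,r^t\cap A^t)/\varepsilon$ and $S_r^t=S_r^{t-1}+\hat s_r^t$
\State If $r^t\cap A^t=\emptyset$, update $n_e$ and $\hat p_e$ for all $e\in r^t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

The next lemma bounds the cost of learning the link rates.

\begin{lemma}\label{lem:alloc}
With probability at least $1-1/T$, we have $U_r^t\ge\max_{q\in\mathcal X_r^t}h_r(q;p)$ for all $r$ and $t$, and
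\[
\sum_{t=1}^Ta_{r^t}(A^t)\big(U^t_{r^t}-h_{r^t}(q^t;p)\big)\le3\Lambda\sqrt{mT}.
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
For every $p$ and every adversary, EXPProbeUCB with an $\alpha$-probe satisfies
\[
\reg(T)\le5\,T\Big(\frac{\ln R}{T}\Big)^{\frac{\alpha}{2+\alpha}}+3\sqrt{mT}\,\ln(2mQT^2)+2 .
\]
With the probes of Lemmas~\ref{lem:chain} and~\ref{lem:width}, the exponent $\alpha/(2+\alpha)$ is
\begin{enumerate}
\item[(a)] $1/(2w-1)$ on $(w,L)$-chains;
\item[(b)] $1/(4w^\pi+1)$ on series-parallel networks of width $w$;
\item[(c)] at least $\frac13(2w+2)^{-4\lceil\log_2w\rceil}$ on all acyclic networks of width $w$.
\end{enumerate}
\end{theorem}

\textbf{Remark:} For fixed $w$, the average regret falls below any given constant after $\widetilde O(m)$ slots, although there may be exponentially many paths and allocations. The theorem concerns regret and not running time. Like EXPNeuralUCB, the algorithm enumerates paths, and the functions $\hat a_r$ are solutions of linear programs that may be exponentially large.

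\section{Lower Bound}

We now show that the exponent in Theorem~\ref{thm:upper}(a) is optimal. The attacker will make one hidden path better than its competitors by about $\varepsilon$. No path will yield much more than $\varepsilon^{2w-2}$ information per slot about the hidden one, and paths that are close to optimal will yield at most $\varepsilon^{2w-1}$. At horizon $T\approx\varepsilon^{-(2w-1)}$, the learner must then either lose about $\varepsilon T$ or spend about $\varepsilon^{-(2w-2)}\approx\varepsilon T$ slots on poor paths.

\subsection{Hiding a Signal in a Count}

Fix $\kappa\in(0,1)$ and let $\theta=1-\kappa$. Call $J$ \emph{geometric} if $\PP(J=j)=\kappa\theta^j$ for $j\ge0$. For $u>0$ let
\[
F_u(z)=\exp\Big(-u\,\frac{1+z}{1-z}\Big)=\sum_{j\ge0}c_u(j)z^j .
\]
Since $|F_u|\le1$ on the unit disc, $c_u(j)\in[-1,1]$. Also $c_u(0)=e^{-u}$.

\begin{lemma}\label{lem:scalar}
Let $J$ be geometric and, given $J$, let $K\sim\mathrm{Bin}(J,\mu)$ with $\mu\in[0,1]$. Then
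\[
I_u(\mu):=\E\big[\E[c_u(J)\mid K]^2\big]\le\exp\Big(-2u\Big(\frac1{\mu+\kappa}-1\Big)\Big).
\]
\end{lemma}

\subsection{Hiding a Path in a Chain}

The next lemma attaches such a count to each of many overlapping paths. It does so in such a way that every choice of the learner acts, for most of these paths, like independent erasure.

\begin{lemma}\label{lem:gadget}
For every $w\ge2$ and $\tau\in(0,1)$ there exist integers $L_0,M$ and a number $\gamma\in(0,1/4]$ with the following property. A $(w,L_0)$-chain has $M$ distinct \emph{marked} paths $x$, and there are jointly distributed random variables $A\subseteq\mathcal E$ and $\varphi_x\in[-1,1]$, such that:
\begin{enumerate}
\item[(i)] $\E a_x(A)$ is the same for all marked $x$, and $\E a_y(A)<1$ for all paths $y$;
\item[(ii)] $\E[\varphi_xa_x(A)]\ge\gamma$ and $|\E\varphi_x|\le\gamma/2$ for all marked $x$;
\item[(iii)] $\mathcal I(y):=\frac1M\sum_x\E\big[\E[\varphi_x\mid y\cap A]^2\big]\le\gamma^{2w-2-\tau}$ for all paths $y$;
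\item[(iv)] $\mathcal I(y)\le\gamma^{2w-1}$ for all marked paths $y$.
\end{enumerate}
\end{lemma}

The length $L_0$ is very large, but it depends only on $w$ and $\tau$. Placing $s$ independent copies in series raises the bounds in (ii)--(iv) to the power $s$. Hence $O(\log T)$ segments suffice for horizon $T$.

\subsection{The Exact Exponent}

\begin{theorem}\label{thm:lower}
For every $w\ge2$ and $\tau\in(0,1)$ there are constants $c,C>0$ such that, on every $(w,L)$-chain and for every $T\ge2$ with $C\ln T\le L\le T$,
\[
\reg^*(T)\ge c\,T\Big(\frac LT\Big)^{\frac1{2w-1}+\tau}.
\]
This holds even if $Q=1$, the learner knows that $p\equiv1$, and the attacker is oblivious.
\end{theorem}

\begin{corollary}
Fix $w\ge2$ and $Q$, and consider $(w,L)$-chains whose branches have bounded length.
\begin{enumerate}
\item[(a)] If $L=T^{a+o(1)}$ with $0\le a<1$ and $L/\ln T\to\infty$, then $\reg^*(T)=T^{1-\frac{1-a}{2w-1}+o(1)}$.
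\item[(b)] For $\vartheta=1-\frac1{2w-1}$, a bound $\reg^*(T)\le f(L)\,T^{\vartheta}$ holds for all $L$ and $T$ with a polynomial $f$. For any smaller $\vartheta$, such a bound forces $f(L)\ge e^{\Omega(L)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}(a) with $m=O(L)$. For the lower bound in (a), apply Theorem~\ref{thm:lower} with arbitrarily small $\tau$. For (b), apply it with $\tau<1-\frac1{2w-1}-\vartheta$ and $T=\lfloor e^{L/C}\rfloor$.
\end{proof}

\textbf{Remark:} A condition of the form $L=\Omega(\log T)$ is needed, because for $Q=1$ EXP3 has regret $\widetilde O(\sqrt{w^LT})$. The constant $C$ produced by our proof is enormous. The theorem identifies the exponent and does not predict the behavior of small networks.

\section{Conclusion}

With link-level feedback, path selection and qubit allocation can be learned in polynomially many slots on every acyclic network of bounded width, however many links are attacked. On chains the optimal regret exponent is $1-1/(2w-1)$, and unknown link rates and changing capacities leave it unchanged. We have not determined the exact exponent for general networks. For the worst networks of width $w$, its distance from $1$ lies between $w^{-O(\log w)}$ and $1/(2w-1)$.

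\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:dual}}

Let $b=\varepsilon^{1-1/\alpha}$. By the minimax theorem, the least achievable worst-case bias is
\[
\min_{|\hat a|\le b}\ \max_{\|\Delta\|_1\le1}\sum_A\Delta(A)\big(a_r(A)-\E_y\hat a(y,y\cap A)\big)
=\max_{\|\Delta\|_1\le1}\Big(\sum_A\Delta(A)a_r(A)-b\|\Delta\|_\Pi\Big).
\]
This is at most $\sup_{\delta\ge0}(\delta^\alpha-b\delta)$. If $\delta^\alpha>\varepsilon$, then $\delta^\alpha=\delta\cdot\delta^{\alpha-1}\le b\delta$. Hence the supremum is at most $\varepsilon$. \qed

\subsection*{B. Proof of Lemma~\ref{lem:chain}}

Fix $r$ and $\Delta$ with $\|\Delta\|_1\le1$. Let $J(A)$ be the number of branches of $r$ that meet $A$, and let $K$ be the number of these that $y$ uses. Then $K$ is a function of $(y,y\cap A)$ and has law $\mathrm{Bin}(J(A),1/w)$. Define
\[
F(\zeta)=\sum_A\Delta(A)\Big(\frac{\zeta-1}{\zeta+1}\Big)^{J(A)}.
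\]
We have $|F|\le1$ for $\operatorname{Re}\zeta\ge0$, and $F(1)=\sum_A\Delta(A)a_r(A)$.

If $\operatorname{Re}\zeta=w-1$, then $\xi=(\zeta+1-2w)/(\zeta+1)$ has modulus one, and $1-(1-\xi)/w=(\zeta-1)/(\zeta+1)$. Thus $F(\zeta)=\sum_A\Delta(A)\,\E_y\xi^K$, which gives $|F(\zeta)|\le\|\Delta\|_\Pi$. The three-lines theorem yields $|F(1)|\le\|\Delta\|_\Pi^{1/(w-1)}$. \qed

\subsection*{C. Proof of Lemma~\ref{lem:width}}

\emph{Step 1: Undoing dependent erasures.}
An \emph{erasure system of depth $D$} is a finite list of sets $H_i\subseteq\mathcal E$ with rates $\lambda_i\ge0$, such that $\sum_{i:\,e\in H_i}\lambda_i\le D$ for every link $e$. For $\sigma\ge0$, select each $H_i$ independently with probability $1-e^{-\sigma\lambda_i}$, and let $Z_\sigma$ be the union of the selected sets. For $B\subseteq\mathcal E$ put $\omega_B(\sigma)=\PP(B\subseteq Z_\sigma)$. This is a polynomial in the $e^{-\sigma\lambda_i}$, so it extends to an entire function.

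Let $F$ be a finite linear combination of such functions, possibly from different systems of depth $D>0$, whose coefficients have absolute sum at most one. We claim that
\begin{equation}\label{eq:undo}
|F(0)|\le\Big(\sup_{\sigma\ge1}|F(\sigma)|\Big)^{e^{-\pi D}/2}.
\end{equation}

We first show that $|\omega_B(z)|\le1$ for $|z|\le(\ln2)/D$, by induction on the number of sets. The recursion resembles the canonical decision trees used for the switching lemma~\cite{Hastad}. If $B=\emptyset$, then $\omega_B=1$. Otherwise pick $e\in B$, and order the list so that $H_1,\dots,H_k$ are the sets containing $e$. If $k=0$, then $\omega_B=0$. If $k\ge1$, conditioning on the first of these sets to be selected gives
\[
\omega_B(z)=\sum_{i=1}^ke^{-z(\lambda_1+\dots+\lambda_{i-1})}\big(1-e^{-z\lambda_i}\big)\,\omega^{(i)}_{B\setminus H_i}(z),
\]
where $\omega^{(i)}$ refers to the system without $H_1,\dots,H_i$. By induction,
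\[
|\omega_B(z)|\le\sum_{i=1}^ke^{|z|(\lambda_1+\dots+\lambda_{i-1})}\big(e^{|z|\lambda_i}-1\big)\le e^{|z|D}-1\le1 .
\]

Next, $\omega_B(\sigma+z)=\E\,\omega_{B\setminus Z_\sigma}(z)$ holds for $\sigma,z\ge0$, and hence for all complex $z$. So $|F|\le1$ within distance $(\ln2)/D$ of $[0,\infty)$. Since $0.4^2+0.5^2<(\ln 2)^2$, this region contains the closure of the half-strip
\[
\Omega=\{z:\operatorname{Re}(Dz)>-0.4,\ |\operatorname{Im}(Dz)|<0.5\}.
\]
The map $z\mapsto\sinh(\pi(Dz+0.4))$ takes $\Omega$ conformally onto the right half-plane. Therefore
\[
\zeta(z)=\frac2\pi\arcsin\frac{\sinh(\pi(Dz+0.4))}{\sinh(\pi(D+0.4))}
\]
takes $\Omega\setminus[1,\infty)$ conformally onto the strip $0<\operatorname{Re}\zeta<1$. Its inverse extends continuously to the closed strip and sends the line $\operatorname{Re}\zeta=1$ into $[1,\infty)$. Finally, $\zeta(0)\ge\frac2\pi(1-e^{-0.8\pi})e^{-\pi D}\ge\frac12e^{-\pi D}$. The three-lines theorem gives~\eqref{eq:undo}.

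\emph{Step 2: Iterating.}
Fix $r$ and $\Delta$ with $\|\Delta\|_1\le1$. Suppose that $y\sim\Pi$ is generated in $n$ rounds, each with finitely many outcomes, which define sets $r=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_n$ with $Y_n\subseteq y$. Suppose also that, given the earlier rounds, $Y_\ell=Y_{\ell-1}\setminus Z_1$ for some erasure system of depth $D$. We show that
\begin{equation}\label{eq:iterate}
\Big|\sum_A\Delta(A)a_r(A)\Big|\le\|\Delta\|_\Pi^{(e^{-\pi D}/2)^n}.
\end{equation}

For a random set $Y$ write $\Delta[Y]=\sum_A\Delta(A)\PP(Y\cap A=\emptyset)$. Let $\delta_\ell$ be the supremum of $|\Delta[Y]|$ over all random sets $Y$ that can be coupled with the first $\ell$ rounds so that $Y\subseteq Y_\ell$. The left side of~\eqref{eq:iterate} is at most $\delta_0$. If $Y\subseteq y$, then $\PP(Y\cap A=\emptyset\mid y)$ is a $[0,1]$-valued function of $(y,y\cap A)$. Hence $\delta_n\le\|\Delta\|_\Pi$.

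Given $Y\subseteq Y_{\ell-1}$, run round $\ell$ with fresh randomness and put
\[
F(\sigma)=\Delta[Y\setminus Z_\sigma]=\sum_A\Delta(A)\,\E\,\omega_{Y\cap A}(\sigma).
\]
This function has the form required in~\eqref{eq:undo}, and $F(0)=\Delta[Y]$. For $\sigma\ge1$ we can couple $Z_\sigma\supseteq Z_1$, so that $Y\setminus Z_\sigma\subseteq Y_\ell$ and $|F(\sigma)|\le\delta_\ell$. Thus $\delta_{\ell-1}\le\delta_\ell^{\,e^{-\pi D}/2}$, and~\eqref{eq:iterate} follows.

\emph{Step 3: Series-parallel networks.}
At every parallel composition, independently choose one component with probability proportional to its width. These choices determine a path $y$. Widths add under parallel composition, and a series composition is at least as wide as each component. By telescoping, every link lies on $y$ with probability at least $1/w$.

At each parallel composition traversed by $r$, a choice that differs from that of $r$ erases the links of $r$ inside the composition. These events are independent, and the links of $r$ that remain are exactly $r\cap y$. This is an erasure system of depth $\ln w$. Inequality~\eqref{eq:iterate} with $n=1$ gives $\alpha=\frac12w^{-\pi}$.

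\emph{Step 4: A structural fact for general networks.}
Write $e\prec f$ if link $e$ precedes link $f$ on some path. This is a partial order whose largest antichain has size $w$. Call a totally ordered set of links a \emph{strand}. Every strand is contained in a path.

Let $C,C'$ be disjoint strands. For $e\in C$, let $N(e)$ be the set of links in $C'$ that are incomparable with $e$. Divide $C$ into \emph{classes} according to the value of $N(e)$. We claim that each $f\in C'$ belongs to $N(\cdot)$ for at most $2w+1$ classes.

The successors of $e\in C$ in $C'$ form a final segment of $C'$, which shrinks as $e$ advances along $C$. Suppose that $e_1\prec\dots\prec e_k$ in $C$ are incomparable with $f$ and have distinct nonempty successor sets, with least elements $f_1\prec\dots\prec f_k$. Then $f\prec f_i$ for all $i$, and $e_j\not\prec f_i$ for $i<j$.

Let $W$ consist of the head of $f$ and all nodes reachable from it. The tail of $e_i$ is outside $W$, and the tail of $f_i$ is inside. So some link $g_i$ with $e_i\preceq g_i\prec f_i$ enters $W$. The $g_i$ are distinct, since $g_i=g_j$ with $i<j$ would give $e_j\prec f_i$. They are pairwise incomparable, since no link leaves $W$. Hence $k\le w$.

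Allowing for the empty set, the successor set changes at most $w$ times along the links of $C$ that are incomparable with $f$. By symmetry, so does the predecessor set. These two sets determine $N(e)$, which proves the claim.

\emph{Step 5: The probe.}
To \emph{merge} $C$ and $C'$, switch on each class of $C$ independently with probability $1/(2w+2)$. Keep the links in the classes that are on, together with the links of $C'$ that are comparable with all of those links. The result is a strand.

By Dilworth's theorem~\cite{Dilworth}, $\mathcal E$ can be partitioned into $w$ strands. Pad with empty strands and merge in pairs for $n=\lceil\log_2w\rceil$ rounds. Extend the final strand to a path $y$ by a fixed rule. This defines $\Pi$ without reference to $r$.

Let $Y_\ell$ be the set of links of $r$ that remain after round $\ell$. Within a merge, each class acts on these links in one of two ways.
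\begin{itemize}
\item If the class meets $r$, then its set $N(\cdot)$ is disjoint from $r$. The class erases its own links of $r$ when it is off. This event has rate $\ln(2w+2)$.
\item If the class does not meet $r$, it erases $N(\cdot)\cap r$ when it is on. This event has rate $\ln(1+\frac1{2w+1})\le\frac1{2w+1}$.
\end{itemize}
A link of $r\cap C$ is exposed to one event of the first kind. By Step 4, a link of $r\cap C'$ is exposed to at most $2w+1$ events of the second kind. Each round is therefore an erasure system of depth $\ln(2w+2)$. Now apply~\eqref{eq:iterate}, noting that $\|\Delta\|_\Pi\le1$ and $\frac12(2w+2)^{-\pi}\ge(2w+2)^{-4}$. \qed

\subsection*{D. Proof of Lemma~\ref{lem:alloc}}

Whether a channel outcome is observed is decided before the outcome is drawn. We may therefore regard the observations on link $e$ as an initial part of an i.i.d.\ Bernoulli$(p_e)$ sequence of length $QT$. Since $d^2$ is at most the Kullback--Leibler divergence, Chernoff's bound gives $\PP(n\,d(\hat p_e,p_e)^2>\Lambda)\le2e^{-\Lambda}$ for each sample size $n$. By a union bound, none of these events occurs with probability at least $1-2mQTe^{-\Lambda}=1-1/T$.

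Assume that none occurs. Then $\bar p_e^{\,t}\ge p_e$, which gives the first assertion. The triangle inequality also gives $d(\bar p_e^{\,t},p_e)^2\le4\Lambda/n_e$.

The number $h_r(q;p)$ is the probability of an event under a product of $\sum_eq_e$ Bernoulli laws. Total variation is at most the Hellinger distance, normalized as $d$ is, and the square of that distance is subadditive over products. Therefore
\[
\big(U^t_{r^t}-h_{r^t}(q^t;p)\big)^2\le\min\Big\{1,\ \sum_{e\in r^t}\frac{4\Lambda q_e^t}{n_e}\Big\}\le4\Lambda\sum_{e\in r^t}\min\Big\{1,\frac{q_e^t}{n_e}\Big\}.
\]
In each unattacked slot that uses $e$, the count $n_e$ grows by $q_e^t$. The first such slot contributes $1$ to the last sum. Since $\min\{1,z\}\le2\ln(1+z)$, the later ones contribute at most $2\ln(QT)$ in total. Over all unattacked slots, the squared gaps thus add up to at most $4\Lambda m(1+2\ln(QT))\le8\Lambda^2m$. The Cauchy--Schwarz inequality finishes the proof. \qed

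\subsection*{E. Proof of Theorem~\ref{thm:upper}}

Let $b=\varepsilon^{1-1/\alpha}\ge1$. Then $\eta=\varepsilon^2/b^2$, so $|\eta\hat s_r^t|\le1$, and $(\ln R)/\eta=\varepsilon T$. The usual potential argument with $e^z\le1+z+z^2$ gives, for every $r$,
\[
\sum_t\hat s_r^t\le\sum_t\sum_{r'}P^t(r')\hat s_{r'}^t+\frac{\ln R}\eta+\eta\sum_t\sum_{r'}P^t(r')(\hat s_{r'}^t)^2 .
\]
Condition on the past and on the adversary's choices in slot $t$. By Lemma~\ref{lem:dual}, the mean of $\hat s_r^t$ is within $\varepsilon$ of $U_r^ta_r(A^t)$, and its second moment is at most $b^2/\varepsilon=\varepsilon/\eta$. Hence
\[
\E\sum_tU_r^ta_r(A^t)\le\E\sum_t\sum_{r'}P^t(r')U_{r'}^ta_{r'}(A^t)+4\varepsilon T\le\E\sum_tU^t_{r^t}a_{r^t}(A^t)+5\varepsilon T .
\]
The last step holds because $r^t$ is drawn from $P^t$ with probability $1-\varepsilon$. By Lemma~\ref{lem:alloc}, the left side is at least the expected benchmark reward of $r$ minus $1$. By the same lemma, the last expectation is at most the learner's expected reward plus $3\Lambda\sqrt{mT}+1$. \qed

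\subsection*{F. Proof of Lemma~\ref{lem:scalar}}

Put $v=\kappa+\theta\mu$, so that $v\le\min\{1,\mu+\kappa\}$. For $|z|\le1$,
\[
\E z^K=\frac\kappa{v-\theta\mu z},\qquad
\E[c_u(J)z^K]=\kappa F_u(1-v+\theta\mu z).
\]
The first identity gives $\PP(K=k)=(\kappa/v)(\theta\mu/v)^k$. The right side of the second is holomorphic for $|\theta\mu z|<v$. For $\mu>0$, Parseval's identity on the circle $|z|=\sqrt{v/(\theta\mu)}$ yields
\[
I_u(\mu)=\sum_k\frac{\E[c_u(J)\one\{K=k\}]^2}{\PP(K=k)}
=\frac{\kappa v}{2\pi}\int_0^{2\pi}\big|F_u\big(1-v+\sqrt{\theta\mu v}\,e^{it}\big)\big|^2dt .
\]
The last expression also equals $I_u(0)$ when $\mu=0$. The argument of $F_u$ has the form $z'=1-v+v\xi$ with $|\xi|<1$. At such a point,
\[
\operatorname{Re}\frac{1+z'}{1-z'}=\frac1v\operatorname{Re}\frac2{1-\xi}-1\ge\frac1v-1\ge\frac1{\mu+\kappa}-1 .
\]
Since $\kappa v\le1$, the lemma follows. \qed

\subsection*{G. Proof of Lemma~\ref{lem:gadget}}

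Set $\kappa=\tau/(8w^2)$. We will choose $u$, then $N$, and then $M$ sufficiently large. Put $u'=(w-1)u$ and $\gamma=\frac12\kappa^2e^{-wu}\le\frac14$. Number the branches of each segment $0,\dots,w-1$. To attack a branch means to attack its first link.

\emph{Step 1: The construction.}
The chain has $N$ blocks. Block $j$ has one segment $(j,g)$ for each function $g:[M]\to\{0,\dots,w-1\}$, so $L_0=Nw^M$. Marked path $x\in[M]$ takes branch $g(x)$ in segment $(j,g)$. For an arbitrary path $y$, write $y_j(g)$ for its branch in that segment.

Let $J_0,J_1,\dots,J_M$ be independent geometric variables. For each $x\in[M]$, throw $J_x$ balls independently and uniformly into the blocks, and let $X_{jx}$ be the number that land in block $j$. The columns of the matrix $X$ are i.i.d. The probability $\rho=\PP(X_{jx}>0)$ satisfies $\theta/N\le\rho\le\E J_1/N$. We take $N$ large enough that $\rho\le\kappa$.

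Let $\mathsf G$ be the law of a random function $g$ with i.i.d.\ values, each equal to any given nonzero label with probability $\rho$ and to $0$ with probability $1-(w-1)\rho$. The attack $A$ is the union of two independent parts.
\begin{itemize}
\item \emph{Private attacks.} Independently for each block $j$, and independently of $X$, draw $b_j$ uniformly from $\{1,\dots,w-1\}$. Given $b_j$, draw independent labels $\ell_{jx}$, $x\in[M]$. Each takes every nonzero value other than $b_j$ with probability $\rho/(1-\rho)$, and is $0$ otherwise. Set $g_j(x)=b_j$ if $X_{jx}>0$, and $g_j(x)=\ell_{jx}$ if not. Attack branch $b_j$ of segment $(j,g_j)$.
\item \emph{Common attacks.} Repeat the following $J_0$ times independently. Draw a uniform block $j$ and $g\sim\mathsf G$, and attack branch $0$ of segment $(j,g)$.
\end{itemize}
Given any value of $b_j$, the function $g_j$ has law $\mathsf G$. Thus $g_j$ is independent of $b_j$. Finally, define
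\[
\psi_x=c_{u'}(J_x),\qquad\varphi_x=c_u(J_0)\,\psi_x .
\]

\emph{Step 2: The signal.}
Marked path $x$ avoids all private attacks exactly when $J_x=0$. It avoids each common attack with probability $(w-1)\rho$. Every branch of every segment is attacked with positive probability. These facts prove (i). They also give
\[
\E[\varphi_xa_x(A)]=\kappa e^{-u'}\cdot\kappa F_u\big(\theta(w-1)\rho\big).
\]
This tends to $2\gamma$ as $N\to\infty$ and does not depend on $M$. So the first part of (ii) holds for large $N$.

\emph{Step 3: What a path observes.}
Fix any path $y$. Let $\mu_0=\PP(y_j(g)=0)$, where $j$ is uniform and $g\sim\mathsf G$, and let $\mu_1=(1-\mu_0)/(w-1)$. Let
\[
\mathcal S=\{j:y_j(g_j)=b_j\}
\]
be the set of blocks whose private attack lands on $y$. Since $g_j$ is independent of $b_j$, we have $\E|\mathcal S|=\mu_1N$.

Let $O_0$ be the ordered list of common attacks that land on $y$. Let $O_1$ consist of all the variables $b_j$ and $\ell_{jx}$, the set $\mathcal S$, and the rows of $X$ indexed by $\mathcal S$. The pair $(O_0,O_1)$ determines $y\cap A$, and $(J_0,O_0)$ is independent of $(X,O_1)$. The length of $O_0$ has law $\mathrm{Bin}(J_0,\mu_0)$ given $J_0$. Given that length, its entries are independent of $J_0$. By Jensen's inequality,
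\begin{equation}\label{eq:factor}
\mathcal I(y)\le I_u(\mu_0)\cdot\frac1M\sum_x\E\big[\E[\psi_x\mid O_1]^2\big].
\end{equation}

\emph{Step 4: The selection of rows reveals little about a typical column.}
The set $\mathcal S$ may depend on all of $X$, through the arbitrary functions $y_j$. We show nevertheless that
\begin{equation}\label{eq:bessel}
\frac1M\sum_x\E\big[\E[\psi_x\mid O_1]^2\big]\le2\,\E\,I_{u'}(|\mathcal S|/N)+\frac{2^{N+2}}{\sqrt M}.
\end{equation}

For a fixed $B\subseteq[N]$, let $\mathcal F_B$ be generated by all the $b_j$ and $\ell_{jx}$ and by the rows of $X$ in $B$. Put $\psi_x^B=\E[\psi_x\mid\mathcal F_B]$. This depends only on the number of balls of $x$ that land in $B$, which has law $\mathrm{Bin}(J_x,|B|/N)$ given $J_x$. So the variables $(\psi_x^B)^2$, $x\in[M]$, are i.i.d.\ in $[0,1]$ with mean $I_{u'}(|B|/N)$. Their average has standard deviation at most $M^{-1/2}$, and therefore
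\begin{equation}\label{eq:main}
\E\Big[\one\{\mathcal S=B\}\frac1M\sum_x(\psi_x^B)^2\Big]\le\PP(\mathcal S=B)\,I_{u'}(|B|/N)+M^{-1/2}.
\end{equation}

Let $P_B=\PP(\mathcal S=B\mid\mathcal F_B)$ and $\xi_x^B=\E[(\psi_x-\psi_x^B)\one\{\mathcal S=B\}\mid\mathcal F_B]$. On the event $\mathcal S=B$,
\[
\E[\psi_x\mid O_1]=\psi_x^B+\xi_x^B/P_B .
\]
Given $\mathcal F_B$, the residuals $\psi_x-\psi_x^B$ are independent and centered, with variance at most one. Bessel's inequality, applied to $\one\{\mathcal S=B\}$, gives $\sum_x(\xi_x^B)^2\le P_B$. Hence
\begin{equation}\label{eq:resid}
\E\Big[\one\{\mathcal S=B\}\frac1M\sum_x(\xi_x^B/P_B)^2\Big]\le\frac1M .
\end{equation}
Combining \eqref{eq:main} and \eqref{eq:resid} with $(a+b)^2\le2a^2+2b^2$, and summing over the $2^N$ sets $B$, proves~\eqref{eq:bessel}.

\emph{Step 5: The number of observed rows concentrates.}
Let $j\ne k$. Both $\PP(X_{jx}>0,X_{kx}>0)$ and $\rho^2$ are at most $\E J_1^2/N^2$, while $\rho(1-\rho)\ge\theta/(2N)$. So the bits $\one\{X_{jx}>0\}$ and $\one\{X_{kx}>0\}$ have correlation at most $2\E J_1^2/(\theta N)$ in absolute value. These pairs of bits are i.i.d.\ over $x$.

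Given $X$, the events $j\in\mathcal S$ and $k\in\mathcal S$ are independent. Their conditional probabilities are $[0,1]$-valued functions of the bits in row $j$ and in row $k$, respectively. By the maximal correlation bound, the covariance of the two events is at most $2\E J_1^2/(\theta N)$. Chebyshev's inequality now gives
\begin{equation}\label{eq:conc}
\PP\big(|\mathcal S|/N>\mu_1+\kappa\big)\le C_\kappa/N,
\end{equation}
where $C_\kappa$ depends only on $\kappa$, and in particular not on $M$ or $y$.

\emph{Step 6: Choosing the parameters.}
Combining \eqref{eq:factor}, \eqref{eq:bessel}, \eqref{eq:conc}, Lemma~\ref{lem:scalar} and the trivial bounds $I_u,I_{u'}\le1$, we obtain
\begin{equation}\label{eq:info}
\mathcal I(y)\le2e^{-2u\Gamma}+\frac{2C_\kappa}N+\frac{2^{N+2}}{\sqrt M},
\qquad
\Gamma=\frac1{\mu_0+\kappa}+\frac{w-1}{\mu_1+2\kappa}-w .
\end{equation}
The first two terms of $\Gamma$ are the reciprocals of $w$ positive numbers whose sum is at most $1+2w\kappa$. By the Cauchy--Schwarz inequality, every path satisfies
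\[
\Gamma\ge\frac{w^2}{1+2w\kappa}-w\ge w\Big(w-1-\frac\tau4\Big).
\]
If $y$ is marked, then $\mu_1=\rho\le\kappa$, so $\Gamma\ge\frac1{3\kappa}-w\ge w^2$.

Thus the first term of~\eqref{eq:info} is at most $2(e^{-wu})^{2w-2-\tau/2}$ for every path, and at most $2(e^{-wu})^{2w}$ for marked paths. Recall that $\gamma=\frac12\kappa^2e^{-wu}$ with $\kappa$ fixed. Choose $u$ so large that these two bounds are at most $\frac12\gamma^{2w-2-\tau}$ and $\frac12\gamma^{2w-1}$, respectively. Then choose $N$, and finally $M$, so large that Steps 1 and 2 apply and the other two terms of~\eqref{eq:info} sum to at most $\frac12\gamma^{2w-1}$. This proves (iii) and (iv).

All the $\varphi_x$ have the same mean. By Jensen's inequality and (iv), $(\E\varphi_x)^2\le\gamma^{2w-1}\le\gamma^2/4$. This completes (ii). \qed

\subsection*{H. Proof of Theorem~\ref{thm:lower}}

Take $Q=1$ and $p\equiv1$, so that the reward of a path $y$ is $a_y(A)$. All constants below depend only on $w$ and $\tau$. We first treat a large horizon $n$ on a chain of length $O(\log n)$.

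\emph{Step 1: Copies in series.}
Let $s$ be the least integer for which $\varepsilon=\gamma^s$ satisfies $n\varepsilon^{2w-1}\le1$. Then $s=\Theta(\log n)$ and
\[
\gamma\,n^{-1/(2w-1)}<\varepsilon\le n^{-1/(2w-1)} .
\]
Place $s$ independent copies of the construction in Lemma~\ref{lem:gadget} in series, and let $\nu$ be their joint law. Call a path marked if it is marked in every copy. For a marked path $x=(x_1,\dots,x_s)$, define
\[
\Phi_x=\prod_{i=1}^s\varphi^{(i)}_{x_i},\qquad
\Psi_x=\frac{\Phi_x-\E_\nu\Phi_x}4,\qquad
\chi_x(y)=\E_\nu\big[\E_\nu[\Psi_x\mid y\cap A]^2\big].
\]
The variable $\Psi_x$ is centered, and $|\Psi_x|\le\frac12$. By independence and (ii),
\begin{equation}\label{eq:gain}
\E_\nu[\Psi_xa_x(A)]\ge\frac{\gamma^s-(\gamma/2)^s}4\ge\frac\varepsilon8 .
\end{equation}
The conditional expectation of $\Phi_x$ given $y\cap A$ factors over the copies. Writing $\operatorname{avg}_x$ for the average over marked paths, (iii) and (iv) give
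\begin{equation}\label{eq:chi}
\operatorname{avg}_x\chi_x(y)\le
\begin{cases}
\varepsilon^{2w-2-\tau}/16&\text{for every }y,\\
\varepsilon^{2w-1}/16&\text{for marked }y.
\end{cases}
\end{equation}

\emph{Step 2: The environments.}
A \emph{test attack} picks a uniform copy and a uniform marked path of that copy, and attacks all other branches of that copy. A path that is marked in exactly $k$ copies survives it with probability $k/(Ms)$.

In environment $0$ the attacks are i.i.d.\ over slots. Each is a test attack with probability $\frac12$ and is drawn from $\nu$ otherwise. Environment $x$ is the same, with $\nu$ replaced by the probability measure $(1+\Psi_x)\nu$. The mean rewards in these environments satisfy
\[
V_x(y)=V_0(y)+\tfrac12\E_\nu[\Psi_xa_y(A)],
\]
and by (i) the function $V_0$ is constant on marked paths.

Again by (i), there is a constant $\beta<1$ with $\E_\nu a_y(A)\le\beta^s$ for all $y$. Take $n$ so large that $\beta^s\le1/(4Ms)$ and $\varepsilon\le\min\{1/64,\,1/(4Ms)\}$. In every environment, a marked path has mean reward at least $1/(2M)$. An unmarked path has mean reward at most $\beta^s+(s-1)/(2Ms)$. So every unmarked path is suboptimal by at least $1/(4Ms)$.

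Call $y$ \emph{good for $x$} if it is marked and $\E_\nu[\Psi_xa_y(A)]\ge\varepsilon/16$. By~\eqref{eq:gain} and the preceding paragraph, a path that is not good for $x$ is suboptimal by at least $\varepsilon/32$ in environment $x$. If $y$ is good for $x$, then $\chi_x(y)\ge(\varepsilon/16)^2$, because $a_y(A)$ is a function of $y\cap A$. By~\eqref{eq:chi} and Markov's inequality, any given path is good for at most a fraction $16\varepsilon^{2w-3}\le\frac14$ of the marked paths $x$.

\emph{Step 3: Regret over $n$ slots.}
Fix a learner. Let $\mathfrak r$ be the larger of its regret in environment $0$ and its average regret over the environments $x$. In environment $0$ it plays unmarked paths at most $4Ms\,\mathfrak r$ times in expectation.

When $y$ is played, the Kullback--Leibler divergence of the feedback law in environment $0$ from that in environment $x$ is at most
\[
\tfrac12\,\E_\nu\big[-\ln\big(1+\E_\nu[\Psi_x\mid y\cap A]\big)\big]\le\chi_x(y).
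\]
Here we used convexity of the divergence and the inequality $-\ln(1+z)\le-z+z^2$ for $|z|\le\frac12$. Let $\PP_0$ and $\PP_x$ be the laws of the whole interaction. The chain rule and~\eqref{eq:chi} give
\[
\operatorname{avg}_x\mathrm{KL}(\PP_0\|\PP_x)\le\frac{n\varepsilon^{2w-1}}{16}+\frac{Ms\,\mathfrak r\,\varepsilon^{2w-2-\tau}}4 .
\]

Suppose that $Ms\,\mathfrak r\,\varepsilon^{2w-2-\tau}\le\frac14$. Then the right side is at most $\frac18$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\PP_0$ and $\PP_x$ is at most $\frac14$. Averaged over $x$, the expected fraction of slots in which the played path is good for $x$ is at most $\frac14$ under $\PP_0$. It is therefore at most $\frac12$ under $\PP_x$, and so $\mathfrak r\ge n\varepsilon/64$. In either case,
\[
\mathfrak r\ge\min\Big\{\frac{n\varepsilon}{64},\ \frac{\varepsilon^{-(2w-2-\tau)}}{4Ms}\Big\}\ge n^{1-\frac1{2w-1}-\frac\tau2}
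\]
for all $n\ge n_0$, since $\tau/(2w-1)\le\tau/3$ and $s=O(\log n)$.

Put prior mass $\frac12$ on environment $0$, and spread the rest uniformly over the environments $x$. Regret is nonnegative in each of them. Under this prior, every learner thus has expected regret at least $\frac12n^{1-\frac1{2w-1}-\frac\tau2}$, on a chain with $sL_0\le C_0\ln n$ segments.

\emph{Step 4: Using the whole chain.}
Let $v=T/L\ge1$ and $n=\lceil C_1v\ln(2v)\rceil$. Choose $C_1$ so large that $n\ge n_0$ and $n/\ln n\ge C_0v$ for all $v\ge1$. If $L\ge C\ln T$ with $C=4C_1$, then $n\le T$. Hence $k=\lfloor T/n\rfloor$ satisfies $kn\ge T/2$ and $kC_0\ln n\le L$.

Choose $k$ disjoint sections of the chain with $sL_0$ segments each, and $k$ disjoint phases with $n$ slots each. During phase $i$, attack only section $i$, using an environment drawn independently from the prior. Make no attacks outside these phases.

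Earlier phases carry no information about the current environment, so Step 3 applies to each phase. Since the sections are disjoint, one fixed path is optimal in all phases at once. The expected regret is therefore at least
\[
\frac k2\,n^{1-\frac1{2w-1}-\frac\tau2}\ge\frac T4\,n^{-\frac1{2w-1}-\frac\tau2}\ge c\,T\Big(\frac LT\Big)^{\frac1{2w-1}+\tau}.
\]
Some fixed choice of the $k$ environments attains this bound, and the corresponding attacker is oblivious. \qed

\begin{thebibliography}{99}
\bibitem{HWX} Y. Huang, L. Wang, and J. Xu, ``Quantum entanglement path selection and qubit allocation via adversarial group neural bandits,'' arXiv:2411.00316, 2024.
\bibitem{ShiQian} S. Shi and C. Qian, ``Concurrent entanglement routing for quantum networks: Model and designs,'' in \emph{ACM SIGCOMM}, 2020.
\bibitem{ZhaoQiao} Y. Zhao and C. Qiao, ``Redundant entanglement provisioning and selection for throughput maximization in quantum networks,'' in \emph{IEEE INFOCOM}, 2021.
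\bibitem{HZX} Y. Huang, L. Zhang, and J. Xu, ``Adversarial group linear bandits and its application to collaborative edge inference,'' in \emph{IEEE INFOCOM}, 2023.
\bibitem{Bell} B. Bell, I. G. Mendoza Estrada, A. Tr\"ugler, and P. Erker, ``When routes run out: Adversarial co-learning and explainable robustness in quantum repeater networks,'' arXiv:2607.09378, 2026.
\bibitem{Gyorgy} A. Gy\"orgy, T. Linder, G. Lugosi, and G. Ottucs\'ak, ``The on-line shortest path problem under partial monitoring,'' \emph{J. Mach. Learn. Res.}, vol. 8, pp. 2369--2403, 2007.
\bibitem{Maiti} A. Maiti, Z. Fan, K. Jamieson, L. J. Ratliff, and G. Farina, ``Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries,'' arXiv:2504.00461, 2025.
\bibitem{AM} B. Awerbuch and Y. Mansour, ``Adapting to a reliable network path,'' in \emph{ACM PODC}, 2003.
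\bibitem{AHRK} B. Awerbuch, D. Holmer, H. Rubens, and R. Kleinberg, ``Provably competitive adaptive routing,'' in \emph{IEEE INFOCOM}, 2005.
\bibitem{Kveton} B. Kveton, Z. Wen, A. Ashkan, and C. Szepesv\'ari, ``Combinatorial cascading bandits,'' in \emph{NeurIPS}, 2015.
\bibitem{CHW} X. Chen, Y. Han, and Y. Wang, ``Adversarial combinatorial bandits with general non-linear reward functions,'' in \emph{ICML}, 2021, arXiv:2101.01301.
\bibitem{Auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol. 32, no. 1, pp. 48--77, 2002.
\bibitem{Bartok} G. Bart\'ok, D. P. Foster, D. P\'al, A. Rakhlin, and C. Szepesv\'ari, ``Partial monitoring---classification, regret bounds, and algorithms,'' \emph{Math. Oper. Res.}, vol. 39, no. 4, 2014.
\bibitem{Lattimore} T. Lattimore, ``Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret,'' in \emph{COLT}, 2022, arXiv:2202.10997.
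\bibitem{CLS} N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, ``Regret minimization under partial monitoring,'' \emph{Math. Oper. Res.}, vol. 31, no. 3, 2006.
\bibitem{NGS} G. Neu, A. Gy\"orgy, and C. Szepesv\'ari, ``The adversarial stochastic shortest path problem with unknown transition probabilities,'' in \emph{AISTATS}, 2012.
\bibitem{DRWY} Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff, ``Restriction access,'' in \emph{ITCS}, 2012.
\bibitem{MS} A. Moitra and M. Saks, ``A polynomial time algorithm for lossy population recovery,'' in \emph{IEEE FOCS}, 2013.
\bibitem{PSW} Y. Polyanskiy, A. T. Suresh, and Y. Wu, ``Sample complexity of population recovery,'' in \emph{COLT}, 2017, arXiv:1702.05574.
\bibitem{DOS} A. De, R. O'Donnell, and R. A. Servedio, ``Sharp bounds for population recovery,'' \emph{Theory of Computing}, vol. 16, 2020.
\bibitem{BGS} M. Bellare, O. Goldreich, and M. Sudan, ``Free bits, PCPs, and nonapproximability---towards tight results,'' \emph{SIAM J. Comput.}, vol. 27, no. 3, 1998.
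\bibitem{Dahlberg} A. Dahlberg \emph{et al.}, ``A link layer protocol for quantum networks,'' in \emph{ACM SIGCOMM}, 2019.
\bibitem{Wits} H. S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol. 28, no. 1, pp. 100--113, 1975.
\bibitem{GC} A. Garivier and O. Capp\'e, ``The KL-UCB algorithm for bounded stochastic bandits and beyond,'' in \emph{COLT}, 2011.
\bibitem{Hastad} J. H{\aa}stad, ``Almost optimal lower bounds for small depth circuits,'' in \emph{ACM STOC}, 1986.
\bibitem{Dilworth} R. P. Dilworth, ``A decomposition theorem for partially ordered sets,'' \emph{Ann. of Math.}, vol. 51, no. 1, pp. 161--166, 1950.
\end{thebibliography}

\end{document}
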